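# The Price of Caution: Masking by Minibatch Signs Erases the Worst-Case Gain of Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

A cautious optimizer moves a coordinate only when its proposed update has the same sign as the current minibatch gradient. We ask how fast such a method can be when the base optimizer is arbitrary. We construct a nonconvex average of $n$ smooth losses, differing only by linear terms, on which every cautious run spends $\Omega(n\varepsilon^{-2})$ samples before visiting an $\varepsilon$-stationary point. This holds even if the base optimizer knows the loss and chooses its own batches. For stochastic problems with bounded additive noise, the bound becomes $\Omega(\varepsilon^{-4})$. Gradient descent and SGD match these bounds, whereas unmasked variance reduction needs only $O(n+\sqrt n\,\varepsilon^{-2})$ and $O(\varepsilon^{-3})$ samples. Under bounded variance and mean-squared smoothness, we show that the $\varepsilon^{-3}$ guarantee can be recovered exactly when each sampled sign is guaranteed to be correct with probability $\Omega(\varepsilon)$. For smooth convex finite sums with uniform sampling, we prove an $\Omega(n\varepsilon^{-1/2})$ bound for cautious optimizers that see the losses only at their iterates.

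## 1 Introduction

> **Algorithm 1: A cautious step with an arbitrary base optimizer**
>
> 1. Take a batch $B_t$, and let $g_t$ be its average gradient at $w_t$.
> 2. Obtain a proposal $u_t$ in any way.
> 3. Set $w_{t+1}=w_t-\eta_t\,u_t\circ\mathbb I(u_t\circ g_t>0)$, with any $\eta_t>0$.

Liang et al. (2024) introduced the mask in Algorithm 1 as a small addition to momentum optimizers. For exact gradients, they show that it preserves the Hamiltonian descent of the base method and that a sufficiently small masked step is at least as good as the unmasked one. Their training experiments use minibatch gradients. One of their base methods is MARS (Yuan et al., 2024), which is built on variance reduction.

Variance reduction has a provable advantage over SGD. When the sample losses are smooth, it lowers the cost of reaching $\|\nabla\mathcal L\|\le\varepsilon$ from order $\varepsilon^{-4}$ to order $\varepsilon^{-3}$. A natural strengthening of the theory of cautious optimizers would say that the mask keeps this advantage, perhaps after the base optimizer is redesigned. We show that no base optimizer makes this true in the worst case.

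The starting point is that an unbiased gradient can have the wrong sign most of the time. This alone gives no strong lower bound, since an optimizer could wait for one favorable sample and then move the coordinate to its final value. Our loss forces the same noisy coordinates to move again and again.

The loss has $n$ noisy coordinates, called *clocks*, and a chain of noiseless variables, called *keys*. Clock $i$ can move forward only when sample $i$ is in the batch. Key $j$ receives its first gradient only when most clocks read approximately $j$. Running the clocks far ahead does not help, because they must come back for the next key. Every three keys therefore cost a constant fraction of a pass over the data.

Our results are as follows.

- **Tight nonconvex bounds.** On one explicit $L$-smooth finite sum with initial gap at most $\Delta$, every cautious run needs $\Omega(nL\Delta/\varepsilon^2)$ samples. With noise of norm at most $\sigma$, the bound is $\Omega(L\Delta\sigma^2/\varepsilon^4)$. For optimizers that see the losses only at their iterates, both bounds hold however the mask treats zero gradients.
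- **A threshold for recovery.** Suppose that each sampled sign is correct with probability at least $\varepsilon^a$. Under bounded variance and mean-squared smoothness, the best cautious complexity is $\Theta(\varepsilon^{-2-\min(a,2)})$ for $a\ge1$, and $O(\varepsilon^{-3})$ for $0\le a\le1$.
- **A convex bound.** With uniform sampling, cautious optimizers that see the losses only at their iterates need $\Omega(n\sqrt{LR^2/\varepsilon})$ samples on smooth convex finite sums. Here $R$ bounds the initial distance to a minimizer.

## 2 Theory

Section 2.1 defines the class of methods. Sections 2.2 and 2.3 treat nonconvex finite sums and stochastic problems, and Section 2.4 treats convex losses. Proofs are in the Appendix.

### 2.1 Cautious Runs

Let $\mathcal L=\mathbb E_\xi\mathcal L_\xi$, with $\nabla\mathcal L=\mathbb E_\xi\nabla\mathcal L_\xi$. In a finite sum, $\xi$ is uniform on $\{1,\dots,n\}$. Norms are Euclidean, and *$L$-smooth* means that the gradient is $L$-Lipschitz.

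A *run* starts at $w_1=0$. At step $t$ it uses a nonempty batch $B_t$ and sets
$$
w_{t+1}=(1-\lambda_t)w_t-v_t,\qquad \lambda_t\in[0,1].
$$
The coefficient $\lambda_t$ allows decoupled weight decay. The run is **cautious** if, for every step $t$ and coordinate $l$,
$$
v_{t,l}\ne0\quad\Longrightarrow\quad v_{t,l}\,\partial_l\mathcal L_\xi(w_t)>0\ \text{ for some }\xi\in B_t. \tag{1}
$$
It is **weakly cautious** if (1) holds with $\ge$ in place of $>$. Algorithm 1 is cautious, because agreement with a batch average implies agreement with one of its terms.

The **cost** of $w_t$ is $\sum_{s<t}|B_s|$. Our lower bounds thus charge only for the samples used in masks. Our upper bounds count all gradient evaluations.

An optimizer is **local** if its choices at step $t$ depend only on a random seed and on the values and derivatives of the sample losses at $w_1,\dots,w_t$. It may inspect every sample at those points for free. In particular, it may know the exact gradient $\nabla\mathcal L(w_t)$.

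Finally, the samples are **$q$-reliable** if, for all $w$ and $l$ with $\partial_l\mathcal L(w)\neq0$,
$$
\Pr\nolimits_\xi\big[\partial_l\mathcal L_\xi(w)\,\partial_l\mathcal L(w)>0\big]\ge q .
$$
Taking $q=0$ imposes no condition.

### 2.2 Finite-Sum Analysis

**Theorem 1.** There are absolute constants $c,C_0>0$ with the following property. Let $n\ge1$ and $L,\Delta,\varepsilon>0$, with $\varepsilon^2\le cL\Delta$. There are $C^\infty$ losses $\mathcal L_1,\dots,\mathcal L_n$, in dimension $n+O(L\Delta/\varepsilon^2)$, such that:

1. each $\mathcal L_i$ is $L$-smooth, and $\mathcal L(0)-\inf\mathcal L\le\Delta$;
2. each $\nabla\mathcal L_i-\nabla\mathcal L$ is a constant vector of norm $C_0\varepsilon\sqrt{n-1}$;
3. the samples are $1/n$-reliable.

In every cautious run on these losses, every iterate with $\|\nabla\mathcal L(w_t)\|\le\varepsilon$ has cost at least
$$
c\,nL\Delta/\varepsilon^2 .
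$$

The theorem covers all sequences satisfying (1), so neither randomization nor knowledge of the loss helps. It is tight, because full-batch gradient descent is cautious and costs $O(nL\Delta/\varepsilon^2)$.

Without the mask, $O(n+\sqrt nL\Delta/\varepsilon^2)$ evaluations suffice for every finite sum with property 1 (Fang et al., 2018). Our instance is easier still. An unmasked method can compute the constant $\nabla\mathcal L-\nabla\mathcal L_1$ once and then run exact gradient descent with one sample per step. This costs $O(n+L\Delta/\varepsilon^2)$, and the mask turns the sum into a product.

Theorem 1 uses the fact that a zero gradient freezes a coordinate. For local optimizers this is unnecessary.

**Theorem 2.** Under the hypotheses of Theorem 1, there is a distribution over finite sums with properties 1–3, in dimension $n+O\big(\frac{L\Delta}{\varepsilon^2}\log\frac{nL\Delta}{\varepsilon^2}\big)$, such that the following holds for every weakly cautious local optimizer. With probability at least $0.9$, every iterate with $\|\nabla\mathcal L(w_t)\|\le\varepsilon$ has cost at least $c\,nL\Delta/\varepsilon^2$.

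### 2.3 Stochastic Analysis

The usual assumptions for stochastic variance reduction are $\mathcal L(0)-\inf\mathcal L\le\Delta$ together with
$$
\mathbb E\|\nabla\mathcal L_\xi(w)-\nabla\mathcal L(w)\|^2\le\sigma^2,\qquad
\mathbb E\|\nabla\mathcal L_\xi(w)-\nabla\mathcal L_\xi(w')\|^2\le L^2\|w-w'\|^2 . \tag{2}
$$
Write $\mathcal P_q$ for the class of $q$-reliable problems satisfying these assumptions. Throughout this subsection, $\varepsilon\le\sigma$ and $\varepsilon^2\le cL\Delta$.

Without a mask, the optimal complexity on $\mathcal P_0$ has order $L\Delta\sigma/\varepsilon^3+\sigma^2/\varepsilon^2$ (Fang et al., 2018; Arjevani et al., 2023).

**Corollary 3.** For every $q\in[0,1]$, there is a problem in $\mathcal P_q$ on which every cautious run has cost
$$
\Omega\!\left(\frac{L\Delta}{\varepsilon^2}\,\min\Big\{\frac1q,\ \frac{\sigma^2}{\varepsilon^2}\Big\}\right)
$$
at every $\varepsilon$-stationary iterate. Here $1/0=\infty$. The noise is additive and always has norm at most $\sigma$. On a random problem of this kind, the same bound holds with probability at least $0.9$ for weakly cautious local optimizers.

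For $q=0$, minibatch SGD matches this bound. It is cautious, and with step $1/L$ and batch size $\lceil2\sigma^2/\varepsilon^2\rceil$ it needs $O(L\Delta/\varepsilon^2)$ steps.

For larger $q$, we combine the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018) with repeated attempts to pass the mask.

> **Algorithm 2: Cautious variance reduction with retries**
>
> Set $\eta=1/(4L)$, $b=\lceil6\sigma/\varepsilon\rceil$, $T=\lceil120L\Delta/\varepsilon^2\rceil$ and $\bar w_0=0$. For $k=0,\dots,T-1$:
>
> 1. If $b$ divides $k$, let $m_k$ be the average of $b^2$ fresh gradients at $\bar w_k$. Otherwise, let $m_k$ be $m_{k-1}$ plus the average of $\nabla\mathcal L_\xi(\bar w_k)-\nabla\mathcal L_\xi(\bar w_{k-1})$ over $b$ fresh samples.
> 2. Starting from $\bar w_k$, take $\lceil1/q\rceil$ steps of Algorithm 1, each with step size $\eta$ and one fresh sample. The proposal equals $m_k$ on coordinates that have not yet moved in this round, and zero elsewhere.
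> 3. Call the resulting point $\bar w_{k+1}$.

**Theorem 4.** Let $q>0$. On every problem in $\mathcal P_q$, Algorithm 2 satisfies $\frac1T\sum_{k<T}\mathbb E\|\nabla\mathcal L(\bar w_k)\|^2\le\varepsilon^2$. Its total number of gradient evaluations is
$$
O\!\left(\frac{\sigma^2}{\varepsilon^2}+\frac{L\Delta}{\varepsilon^2}\Big(\frac\sigma\varepsilon+\frac1q\Big)\right).
$$

When run with accuracy $\varepsilon/2$, the algorithm visits an $\varepsilon$-stationary point with probability at least $3/4$, by Markov's inequality. The same is true of SGD. Fixing $L,\Delta,\sigma$ and letting $\varepsilon\to0$ gives the following picture.

| Sign reliability | Best cautious complexity on $\mathcal P_q$ | Upper bound from |
|---|---|---|
| $q\le\varepsilon^2$ | $\Theta(\varepsilon^{-4})$ | SGD |
| $\varepsilon^2\le q\le\varepsilon$ | $\Theta(q^{-1}\varepsilon^{-2})$ | Algorithm 2 |
| $q\ge\varepsilon$ | $O(\varepsilon^{-3})$ | Algorithm 2 |

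An $O(\varepsilon^{-3})$ guarantee on $\mathcal P_q$ is therefore possible if and only if $q=\Omega(\varepsilon)$.

### 2.4 Convex Analysis

For convex $L$-smooth components, unmasked methods reach loss gap $\varepsilon$ with $O(n\log n+\sqrt{nLR^2/\varepsilon})$ evaluations (Lan et al., 2019). When $n\ge LR^2/\varepsilon$, this is only $O(\log n)$ passes over the data.

**Theorem 5.** Let $n\ge2$, $N\ge1$ and $K=\lfloor\frac19\sqrt{LR^2/\varepsilon}\rfloor\ge1$. There is a distribution over averages of $n$ convex $L$-smooth losses, in dimension $O(NK^5)$, with the following properties. The losses differ by linear terms, and their average has a minimizer of norm at most $R$. For every weakly cautious local optimizer, with probability at least $0.9$, every iterate $w_t$ with
$$
t\le N\qquad\text{and}\qquad\mathcal L(w_t)-\min\mathcal L\le\varepsilon
$$
is preceded by at least $K$ steps whose batch contains sample $1$.

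In particular, take $N=nK$ and suppose that the batches are consecutive blocks of an independent uniform stream of samples. With probability at least $0.8$, every $\varepsilon$-optimal iterate then has cost greater than $nK/10$.

This is the order of the cost of unmasked full-batch Nesterov acceleration. Theorem 5 places no bound on the variance, and we do not claim a matching cautious upper bound.

## 3 Examples

We report no numerical experiments. The examples below show what the theorems cover.

### 3.1 Two Kinds of Noise

Up to scale, the noise on the clocks is $(\mathbf 1-ne_i)/\sqrt n$, with $i$ uniform. It has mean zero and constant norm, yet each coordinate is positive for all but one sample.

By contrast, suppose that each noise coordinate has a symmetric distribution. The samples are then $1/2$-reliable, and Theorem 4 gives the $\varepsilon^{-3}$ rate.

**Observation.** A bound on the noise norm does not protect variance reduction from the mask. Coordinatewise symmetry does, for a suitable base optimizer.

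### 3.2 Common Optimizers

Theorem 1 applies to C-AdamW, and to MARS, LaProp or Muon masked as in Algorithm 1. It allows any learning-rate schedule, any batch schedule, and rescaling by the number of active coordinates.

Theorem 2 also covers updates $v_t=\eta_tu_t\circ\phi(u_t\circ g_t)$ with $x_l\,\phi(x)_l\ge0$ for all $l$. These include the non-strict mask in the C-Lion pseudocode of Liang et al. and their sign-reversing masks $\phi_c$.

**Observation.** The lower bounds do not cover a single inner-product mask, or a mask that only shrinks misaligned coordinates. They also do not cover a mask computed from a variance-reduced gradient. For example, masking SPIDER by its own estimator leaves it unchanged.

## 4 Related Work

**Cautious and Sign-Based Methods.** Variants and extensions of cautious masking appear in Cao et al. (2024) and Chen et al. (2025). The closest negative result we know is due to Chang and Yuan (2026), who give a stochastic example on which Cautious Adam fails to converge. Their example concerns one base optimizer, while our bounds hold for all of them. The use of rare large gradients to make typical signs misleading is familiar from Reddi et al. (2018) and Karimireddy et al. (2019). Safaryan and Richtárik (2021) analyze sign descent when signs are correct with probability above $1/2$. Our reliability condition is of the same kind, with arbitrarily small probabilities allowed.

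**Variance Reduction and Lower Bounds.** SPIDER (Fang et al., 2018) attains the nonconvex rates quoted above. STORM (Cutkosky and Orabona, 2019) gives a momentum form of the estimator, on which MARS builds. Under mean-squared smoothness, the general lower bounds have order $n+\sqrt n\,\varepsilon^{-2}$ (Fang et al., 2018; Li et al., 2021) and $\varepsilon^{-3}$ (Arjevani et al., 2023). To our knowledge, these were also the best bounds known for cautious methods with an arbitrary base optimizer. The $\varepsilon^{-4}$ bound of Arjevani et al. drops mean-squared smoothness, and that of Drori and Shamir (2020) concerns SGD.

Our keys form a chain in the style of Carmon et al. (2020). Arjevani et al. slow such a chain with noise that follows its frontier, which worsens the mean-squared smoothness constant. The new ingredient here is the set of reusable clocks, which slows every link using noise that does not depend on the parameter. The hiding argument in Lemma 9 follows Woodworth and Srebro (2016) and Carmon et al. (2020). The smoothed maximum in Theorem 5 follows Guzmán and Nemirovski (2015).

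## 5 Conclusion

On smooth nonconvex problems, element-wise masking by minibatch signs limits every base optimizer to the worst-case sample complexity of gradient descent or SGD. Sufficiently reliable signs restore the variance-reduced rate. These worst-case statements are compatible with the empirical gains reported for cautious optimizers. Three questions remain: (1) whether the inner-product mask has a similar cost; (2) whether Theorem 5 has an analogue when the optimizer chooses its samples; (3) how reliable minibatch signs are in large-scale training.

## A Appendix

The proofs are arranged as follows.

- **The Hard Loss** (A.1) gives the construction and its analytic properties.
- **Cautious Runs on the Hard Loss** (A.2) proves Theorem 1.
- **Local Optimizers** (A.3) proves Theorem 2 and Corollary 3.
- **Retrying the Mask** (A.4) proves Theorem 4.
- **Convex Losses** (A.5) proves Theorem 5.

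### A.1 The Hard Loss

**Scalar functions.** Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Define
$$
U(u)=\int_0^u(2S(t)-1)\,dt,\qquad h(u)=\int_u^{u+1}S(t)\,dt,\qquad V(u)=3\int_0^uS(t-8)\,dt,
$$
$$
\chi(u)=S(u+2)-S(u),\qquad \gamma(u)=S(12u-8).
$$
The functions $h,\chi,\gamma$ take values in $[0,1]$. The window $\chi$ equals $1$ on $[-1,0]$ and vanishes outside $(-2,1)$. The gate $\gamma$ vanishes for $u\le2/3$ and equals $1$ for $u\ge3/4$.

Also fix nonnegative, nonincreasing $C^\infty$ functions $s,r,p$ on $[0,\infty)$, each constant near $0$, such that

- $s=1$ on $[0,1]$ and $s=0$ on $[2,\infty)$;
- $r'\le-1$ on $[1,2]$ and $r=0$ on $[3,\infty)$;
- $p'\le-1$ on $[2,13]$ and $p=0$ on $[14,\infty)$.

Choose an absolute constant $\kappa\in(0,1/4]$ with
$$
5\kappa\,\|p\|_\infty\|\gamma'\|_\infty\|\chi'\|_\infty\le\tfrac12. \tag{3}
$$

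**Variables.** Let $M,m\ge1$ be integers and put $K=3M+1$. The parameter is $w=(x,z_1,\dots,z_K)$, where $x\in\mathbb R^n$ and $z_j\in\mathbb R^m$. Clock $i$ reads $y_i=\sqrt n\,x_i$. Key $j$ is the variable $z_j$, and it has a target $a_j\in\mathbb R^m$ with $\|a_j\|=4$. Put
$$
\delta_j=\|z_j-a_j\|,\qquad s_j=s(\delta_j),\qquad r_j=r(\delta_j),\qquad p_j=p(\delta_j),
$$
with $s_0=1$ and $s_{K+1}=0$. The clocks enter through
$$
H_j=\frac1n\sum_ih(y_i-j),\qquad W_j=\frac1n\sum_i\chi(y_i-j),\qquad G_j=\gamma(W_j).
$$
The unscaled loss is
$$
f(w)=\frac1n\sum_{i=1}^nU(y_i)+\sum_{j=1}^K\Big[V(\|z_j\|)-r_j-2s_jH_j-\kappa\,(G_js_{j-1}+s_{j+1})\,p_j\Big]. \tag{4}
$$
The terms with $U$ and $H_j$ draw the clocks toward the first unfinished key. Once they arrive, the term with $G_j$ draws that key toward its target. The other terms exclude unwanted stationary points.

**Lemma 6.** The function $f$ is $C^\infty$. There is an absolute constant $C\ge1$ such that, everywhere,
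$$
\|\nabla^2f\|\le C,\qquad f(0)-\inf f\le CK,\qquad |\partial f/\partial x_i|<C/\sqrt n .
$$

*Proof.* Each radial profile $\psi\in\{s,r,p,V\}$ is constant near zero, so $z\mapsto\psi(\|z\|)$ is smooth. Its Hessian eigenvalues are among $\psi''(\|z\|)$ and $\psi'(\|z\|)/\|z\|$, which are bounded independently of $m$.

Fix a point and a unit direction $(\dot x,\dot z_1,\dots,\dot z_K)$. Set
$$
\alpha_j=\|\dot z_j\|,\qquad \beta_j^2=\sum_{i:\,|y_i-j|\le2}\dot x_i^2,\qquad\alpha_0=\alpha_{K+1}=0 .
$$
Then $\sum_j\alpha_j^2\le1$ and $\sum_j\beta_j^2\le5$.

The first directional derivatives of $H_j$ and $W_j$ are at most a constant times $n^{-1/2}\sum_{|y_i-j|\le2}|\dot x_i|\le\beta_j$ in absolute value. Their second derivatives are $O(\beta_j^2)$. By the chain rule, the same bounds hold for $G_j$. The first and second derivatives of $s_j,r_j,p_j$ and $V(\|z_j\|)$ are $O(\alpha_j)$ and $O(\alpha_j^2)$.

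Every factor in a product in (4) is bounded. The second derivative of the $j$-th bracket is therefore $O((\alpha_{j-1}+\alpha_j+\alpha_{j+1}+\beta_j)^2)$, and these bounds sum to $O(1)$. The first term of (4) contributes $\sum_iU''(y_i)\dot x_i^2=O(1)$.

Next, $f(0)\le0$, $U\ge-1$, and each bracket is bounded below by an absolute constant. This gives the gap bound.

Finally, at most five brackets have a nonzero derivative in $x_i$. Each contributes $O(n^{-1/2})$, as does the first term of (4). ∎

**Lemma 7.** If $\delta_K>3$, then $\|\nabla f(w)\|\ge\kappa$.

*Proof.* Suppose that $\|\nabla f(w)\|<\kappa$. Consider a key with $\delta_j\ge1$, and differentiate $f$ in $z_j$ along the unit vector $(z_j-a_j)/\delta_j$. The result is
$$
V'(\|z_j\|)\frac{\langle z_j,z_j-a_j\rangle}{\|z_j\|\,\delta_j}-r'(\delta_j)-A_js'(\delta_j)-\kappa(G_js_{j-1}+s_{j+1})p'(\delta_j). \tag{5}
$$
Here $A_j\ge0$ is the total coefficient of $-s_j$ in (4), and the first term is zero when $\|z_j\|\le8$. When $\|z_j\|>8$, the fraction in that term is at least $(\|z_j\|-4)/(\|z_j\|+4)\ge1/3$. Thus all four terms of (5) are nonnegative.

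If $\delta_j\in[1,2]$, the second term is at least $1$. If $\delta_j>13$, then $\|z_j\|>9$ and the first term is at least $1$. Both cases are impossible. Hence each key is either *on*, with $\delta_j<1$ and $s_j=1$, or *off*, with $2<\delta_j\le13$ and $s_j=0$. For an off key, the last term of (5) gives
$$
G_js_{j-1}+s_{j+1}<1. \tag{6}
$$
In particular, an off key is never followed by an on key. Since key $K$ is off, the on keys are exactly $1,\dots,k$ for some $0\le k<K$.

We have $h'(u)=S(u+1)-S(u)$, so the derivatives of the terms with $U$ and $H_j$ telescope:
$$
\sqrt n\,\frac{\partial f}{\partial x_i}=2S(y_i-k)-1-\kappa\sum_js_{j-1}p_j\,\gamma'(W_j)\chi'(y_i-j).
$$
By (3), the last term has absolute value at most $1/2$. Every clock with $y_i\notin(k,k+1)$ therefore contributes at least $1/(4n)$ to $\|\nabla f\|^2$. There are at most $4\kappa^2n\le n/4$ such clocks.

It follows that $W_{k+1}\ge3/4$, so $G_{k+1}=1$. Since $s_k=1$, this contradicts (6) for $j=k+1$. ∎

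For $0\le k\le K$, let $f^{(k)}$ be (4) with $s_j,r_j,p_j$ replaced by zero for all $j>k$. This function does not depend on $a_{k+1},\dots,a_K$. For $j>k$, it depends on $z_j$ only through $V(\|z_j\|)$.

**Sample losses.** Define
$$
f_i(w)=f(w)+\frac C{\sqrt n}\Big(\sum_{l=1}^nx_l-nx_i\Big). \tag{7}
$$
Their average is $f$, and $\nabla f_i-\nabla f$ is a constant vector of norm $C\sqrt{n-1}$. By Lemma 6,
$$
\partial f_i/\partial x_l>0\quad\text{everywhere, whenever } i\ne l. \tag{8}
$$
For $n\ge2$ we also have $\partial f_l/\partial x_l<0$. Each clock derivative thus takes each sign with probability at least $1/n$. The keys have no noise, and for $n=1$ there is no noise at all. The samples are therefore $1/n$-reliable.

### A.2 Cautious Runs on the Hard Loss

Given a run, define a counter by $k_0=0$ and
$$
k_t=\begin{cases}k_{t-1}+1&\text{if }k_{t-1}<K\text{ and }W_{k_{t-1}+1}(w_t)\ge2/3,\\ k_{t-1}&\text{otherwise.}\end{cases}
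$$
We will use the property
$$
\delta_j(w_t)>3\quad\text{for all }j>k_{t-1}. \tag{$P_t$}
$$

**Lemma 8.** Consider a weakly cautious run on (7), and suppose that $(P_t)$ holds.

(a) The functions $f$ and $f^{(k_t)}$ agree near $w_t$.

(b) If $w_t$ has cost less than $Mn/3$, then $\|\nabla f(w_t)\|\ge\kappa$.

*Proof.* (a) Near $w_t$, both $s_j$ and $r_j$ vanish for every $j>k_{t-1}$. It remains to show that $G_js_{j-1}$ vanishes near $w_t$ for $j>k_t$. If $j-1>k_{t-1}$, then $s_{j-1}$ vanishes there. Otherwise $j=k_{t-1}+1$ and the counter did not advance. In that case $W_j(w_t)<2/3$, so $G_j$ vanishes near $w_t$.

(b) We show that the counter cannot reach $K$ at a cost below $Mn/3$. Suppose it reaches $K$, and let $t_j$ be the time at which it reaches $j$.

At time $t_j$, at least $2n/3$ clocks lie in $(j-2,j+1)$. At time $t_{j+3}$, at least $2n/3$ clocks lie in $(j+1,j+4)$. So for at least $n/3$ indices $i$ there is a step $\tau\in[t_j,t_{j+3})$ with
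$$
y_i(w_\tau)\le j+1<y_i(w_{\tau+1}).
$$
At such a step, $i\in B_\tau$. Otherwise (8) and weak caution would make the $x_i$-coordinate of $v_\tau$ nonnegative, giving
$$
y_i(w_{\tau+1})\le(1-\lambda_\tau)y_i(w_\tau)\le j+1 .
$$
The batches used during $[t_j,t_{j+3})$ thus contain at least $n/3$ samples. Summing over $j=1,4,\dots,3M-2$ shows that $w_{t_K}$ has cost at least $Mn/3$.

Under the hypothesis of (b), therefore, $k_{t-1}<K$. Then $(P_t)$ gives $\delta_K>3$, and Lemma 7 applies. ∎

**Proof of Theorem 1.** Take $m=1$ and $a_j=4$ for all $j$. We claim that in a cautious run, $z_j(w_t)=0$ for all $j>k_{t-1}$. This implies $(P_t)$, because then $\delta_j=4$.

The claim holds at $t=1$. Suppose it holds at time $t$, and let $j>k_t$. By Lemma 8(a), near $w_t$ every sample loss depends on $z_j$ only through $V(|z_j|)$, which vanishes near zero. By (1), the $z_j$-coordinate of $v_t$ is zero. Weight decay preserves zero, so the claim holds at time $t+1$.

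By Lemma 8(b), every iterate of cost less than $Mn/3$ has $\|\nabla f\|\ge\kappa$. Now set
$$
\mu=\frac{2C\varepsilon}{\kappa L},\qquad M=\Big\lfloor\frac{\kappa^2L\Delta}{16C^2\varepsilon^2}\Big\rfloor,\qquad \mathcal L_i(w)=\frac{L\mu^2}{C}f_i(w/\mu).
$$
The map $w\mapsto w/\mu$ preserves caution, weak caution and cost. Each $\mathcal L_i$ is $L$-smooth, and the initial gap is at most $L\mu^2K\le4L\mu^2M\le\Delta$.

Gradients are multiplied by $2\varepsilon/\kappa$. Hence property 2 holds with $C_0=2C/\kappa$, and every iterate of cost less than $Mn/3$ has $\|\nabla\mathcal L\|\ge2\varepsilon$. Finally, take $c=\kappa^2/(96C^2)$. The hypothesis $\varepsilon^2\le cL\Delta$ gives $M\ge1$ and $Mn/3\ge c\,nL\Delta/\varepsilon^2$. ∎

### A.3 Local Optimizers

The next lemma serves both remaining lower bounds.

**Lemma 9.** Let $f$ depend on independent random parameters $a_1,\dots,a_K$, and let the sample losses differ from $f$ by fixed linear terms. Let $f^{(k)}$ depend only on $a_1,\dots,a_k$. Let $Z_j$ be a set determined by $a_j$, with $\Pr[w\in Z_j]\le\pi$ for every fixed $w$.

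Fix a local optimizer. Let $0=k_0\le k_1\le\dots\le K$ be a counter, where $k_t$ is a fixed function of $w_1,B_1,\dots,B_{t-1},w_t$. Let $E_t$ be the event that
$$
w_\tau\notin Z_j\qquad\text{for all }\tau\le t\text{ and all }j>k_{\tau-1}.
$$
Suppose that, for each $t$, the event $E_t$ implies $f=f^{(k_t)}$ near $w_t$. Then $\Pr[E_N]\ge1-NK\pi$.

*Proof.* Fix the seed. Consider an auxiliary run in which the information at $w_t$ is computed from $f^{(k_t)}$ and the fixed linear terms. Extend the optimizer's rule arbitrarily to any history on which it is undefined.

Until the counter reaches $j$, this run does not use $a_j$. So the event $\{k_{t-1}<j\}$, and the point $w_t$ on that event, are functions of the other parameters. Consequently,
$$
\Pr[k_{t-1}<j\text{ and }w_t\in Z_j]\le\pi .
$$
By a union bound, the auxiliary run satisfies $E_N$ with probability at least $1-NK\pi$.

On that event, the two runs agree through $w_N$. Indeed, if they agree through $w_t$, then the true run satisfies $E_t$. Both runs then receive the same information at $w_t$ and take the same next step. ∎

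**Proof of Theorem 2.** Keep $M$ and the scaling from Theorem 1. Draw the targets independently and uniformly from $\{\pm4/\sqrt m\}^m$, and let $Z_j=\{w:\delta_j\le3\}$.

If $\|z-a_j\|\le3$, then $z\neq0$ and $2\langle z,a_j\rangle\ge\|z\|^2+7\ge2\sqrt7\,\|z\|$. For fixed $z$, Hoeffding's inequality bounds the probability of this by $\pi=e^{-7m/32}$.

Take $N=Mn$ and $m=\lceil5\ln(10NK)\rceil$, so that $NK\pi\le0.1$. The event $E_t$ says that $(P_1),\dots,(P_t)$ hold, and Lemma 8(a) verifies the hypothesis of Lemma 9. With probability at least $0.9$, therefore, $(P_t)$ holds for all $t\le N$.

Batches are nonempty, so every iterate of cost less than $Mn/3$ has index at most $N$. Lemma 8(b) completes the proof. ∎

**Proof of Corollary 3.** Apply Theorem 1 or Theorem 2 with
$$
n=\min\Big\{\lfloor1/q\rfloor,\ 1+\big\lfloor\sigma^2/(C_0\varepsilon)^2\big\rfloor\Big\}.
$$
The noise norm is at most $\sigma$, every sample loss is $L$-smooth, and $1/n\ge q$. The problem thus lies in $\mathcal P_q$. Moreover, $n\ge\min\{1/(2q),\,\sigma^2/(C_0\varepsilon)^2\}$. ∎

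### A.4 Retrying the Mask

**Proof of Theorem 4.** By (2) and Jensen's inequality, $\mathcal L$ is $L$-smooth. Let $e_k=\|m_k-\nabla\mathcal L(\bar w_k)\|$. Let $d_k$ equal $m_k$ on the coordinates that move in round $k$, and zero elsewhere. Then
$$
\bar w_{k+1}=\bar w_k-\eta d_k,\qquad\langle m_k,d_k\rangle=\|d_k\|^2 .
$$

*How much of the proposal passes.* Condition on the history through the computation of $m_k$, and write $\mathbb E_k$ for the conditional expectation. Every point $w$ visited in the round satisfies $\|w-\bar w_k\|\le\eta\|m_k\|$. Hence
$$
\|\nabla\mathcal L(w)-m_k\|^2\le\beta:=2e_k^2+\|m_k\|^2/8 .
$$
If $m_{k,l}\,\partial_l\mathcal L(w)\le0$, then $m_{k,l}^2\le(m_{k,l}-\partial_l\mathcal L(w))^2$. The sum of $m_{k,l}^2$ over such coordinates is thus at most $\beta$. Every other coordinate that has not yet moved does so at the next step with probability at least $q$.

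Let $Q_\tau$ be the sum of $m_{k,l}^2$ over the coordinates that have not moved after $\tau$ steps. We obtain $\mathbb E_kQ_{\tau+1}\le(1-q)\mathbb E_kQ_\tau+q\beta$. Since $(1-q)^{\lceil1/q\rceil}\le3/8$,
$$
\mathbb E_k\|d_k\|^2\ge\|m_k\|^2-\tfrac38\|m_k\|^2-\beta=\tfrac12\|m_k\|^2-2e_k^2 .
$$
It follows that
$$
\|\nabla\mathcal L(\bar w_k)\|^2\le2\|m_k\|^2+2e_k^2\le4\,\mathbb E_k\|d_k\|^2+10e_k^2. \tag{9}
$$

*Descent.* Put $X=\sum_{k<T}\mathbb E\|d_k\|^2$ and $Y=\sum_{k<T}\mathbb Ee_k^2$. Smoothness gives
$$
\mathcal L(\bar w_{k+1})-\mathcal L(\bar w_k)\le-\eta\|d_k\|^2+\eta e_k\|d_k\|+\tfrac\eta8\|d_k\|^2\le-\tfrac{3\eta}8\|d_k\|^2+\tfrac\eta2e_k^2 .
$$
Summing yields $\frac38X\le4L\Delta+\frac12Y$.

*Estimator error.* When $b$ divides $k$, we have $\mathbb Ee_k^2\le\sigma^2/b^2$. Otherwise, the new error term is conditionally centered, and (2) gives
$$
\mathbb Ee_k^2\le\mathbb Ee_{k-1}^2+\frac{L^2\eta^2}{b}\,\mathbb E\|d_{k-1}\|^2 .
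$$
Each increment affects at most $b$ rounds, so $Y\le T\sigma^2/b^2+X/16$.

The last two bounds give $X\le12L\Delta+\frac32T\sigma^2/b^2$. By (9),
$$
\sum_{k<T}\mathbb E\|\nabla\mathcal L(\bar w_k)\|^2\le4X+10Y\le60L\Delta+18\,T\sigma^2/b^2\le T\varepsilon^2 .
$$
The number of gradient evaluations is at most
$$
b^2\lceil T/b\rceil+2bT+T\lceil1/q\rceil\le b^2+T(3b+\lceil1/q\rceil).\qquad∎
$$

### A.5 Convex Losses

**Proof of Theorem 5.** Put $R_0=9K^{3/2}$, $\rho=5R_0$ and $m=\lceil10NK\rho^2\rceil$. Split $\mathbb R^{Km}$ into $K$ blocks of size $m$. Independently for each $j$, let $a_j$ be a uniformly random standard basis vector in block $j$. Define
$$
F^{(k)}(w)=\max\Big\{-9K,\ \ \|w\|-2R_0,\ \ \max_{1\le j\le k}\big(-\langle a_j,w\rangle-6j\big)\Big\},
$$
$$
f^{(k)}(w)=\min_u\Big\{F^{(k)}(u)+\tfrac12\|u-w\|^2\Big\},\qquad f=f^{(K)} .
$$
Each $F^{(k)}$ is convex and $1$-Lipschitz. Its Moreau envelope $f^{(k)}$ is therefore convex, $1$-smooth and $1$-Lipschitz. It satisfies $F^{(k)}-\frac12\le f^{(k)}\le F^{(k)}$, and the minimizing $u$ lies within distance $1$ of $w$. The minimum of $f$ is $-9K$. It is attained at $9K\sum_ja_j$, which has norm $R_0$.

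Define the sample losses by
$$
f_1=f-2(n-1)\langle\mathbf 1,w\rangle,\qquad f_i=f+2\langle\mathbf 1,w\rangle\quad(i\ge2).
$$
They are convex and $1$-smooth, and their average is $f$. For $i\ge2$, every partial derivative of $f_i$ is positive. So at a weakly cautious step with $1\notin B_t$, a coordinate that is at most $1$ remains at most $1$.

*The counter.* Divide the iterates into phases, starting a new phase at $w_{t+1}$ whenever $1\in B_t$. Call an iterate *near* if its norm is at most $\rho$. Let $k_t$ be the number of phases that contain a near iterate among $w_1,\dots,w_t$, capped at $K$. Put
$$
Z_j=\big\{w:\ |\langle a_j,w\rangle|>\max(1,\|w\|/\rho)\big\}.
$$
A vector $w$ has at most $\rho^2$ coordinates of absolute value greater than $\|w\|/\rho$. Hence $\Pr[w\in Z_j]\le\rho^2/m\le1/(10NK)$.

*The hypothesis of Lemma 9.* Assume $E_t$. Suppose first that $w_t$ is near and that the uncapped count is at most $K$. At the first near iterate $w_\tau$ of the current phase, $k_{\tau-1}=k_t-1$. Thus $\langle a_{k_t},w_\tau\rangle\le1$. This inequality persists within the phase, so
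$$
\langle a_{k_t},w_t\rangle\le1. \tag{10}
$$

We now show that $f=f^{(k_t)}$ near $w_t$. There is nothing to prove if $k_t=K$. Otherwise, let $j>k_t$, and consider the ball of radius $2$ around $w_t$.

- If $w_t$ is near, piece $j$ is at most $3-6j\le-3-6k_t$ on this ball. By (10), piece $k_t$ is at least $-3-6k_t$ there.
- If $w_t$ is not near, piece $j$ is at most $\|w_t\|/\rho-4$ on the ball. The norm piece is at least $\frac35\|w_t\|-2$, which is larger.

In both cases $F^{(K)}=F^{(k_t)}$ on the ball, so their envelopes agree within distance $1$ of $w_t$. Lemma 9 gives $\Pr[E_N]\ge0.9$.

*The loss gap.* Assume $E_N$, and let $w_t$, with $t\le N$, be preceded by fewer than $K$ steps that use sample $1$. There have then been at most $K$ phases. If $w_t$ is near, (10) gives $f(w_t)\ge-6K-\frac32$. If it is not near, the norm piece gives $f(w_t)\ge0$. In both cases $f(w_t)-\min f>K$.

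Set $\mu=R/R_0$ and $\mathcal L_i(w)=L\mu^2f_i(w/\mu)$. These losses are convex and $L$-smooth, and their average has a minimizer of norm $R$. The gap at the rescaled iterate exceeds
$$
L\mu^2K=\frac{LR^2}{81K^2}\ge\varepsilon .
$$
This proves the first claim.

For the second claim, every iterate of cost at most $nK/10$ has index at most $N=nK$. Among the first $\lfloor nK/10\rfloor$ uniform samples, sample $1$ appears at most $K/10$ times in expectation. By Markov's inequality, it appears $K$ or more times with probability at most $0.1$. A union bound finishes the proof. ∎
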